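# RECOVERY OF LATENT CAUSAL GRAPHS WITHOUT FAITHFULNESS: AN EXACT CRITERION AND THE OPTIMAL ERROR EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Homologous surrogates allow a causal graph with latent variables to be recovered without pure children, provided that the edge weights avoid certain coincidences. We determine the exact cost of this proviso for linear non-Gaussian models with arbitrary latent structure and cycles. To each graph we attach a combinatorial invariant $\kappa$, its *coincidence number*. The model is identifiable for every choice of nonzero weights if and only if $\kappa=\infty$. It is identifiable for no choice if $\kappa\le0$. Otherwise the unidentifiable weights have codimension exactly $\kappa$. The same number governs recovery from $N$ samples. For random weights in a bounded, nondegenerate range, one estimator fails with probability at most $N^{-\kappa/2}$ up to logarithmic factors, and a matching lower bound holds even for an estimator that is given only two candidate graphs. When $\kappa=\infty$, the failure probability is exponentially small, uniformly in the weights. No moment or cumulant condition is placed on the noises.

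## 1 INTRODUCTION

When all variables are observed, a linear non-Gaussian acyclic model is identifiable whatever its edge weights (Shimizu et al., 2006). Guarantees for recovering latent variables and their causal relations are weaker in this respect. They are of three kinds. The first requires pure children (Silva et al., 2006; Xie et al., 2020). The second, due to Li et al. (2025), replaces pure children by homologous surrogates, which may also be children of a latent variable's ancestors. The third allows general structure (Adams et al., 2021; Dai et al., 2026). In each case, recovery rests on some form of faithfulness, the assumption that the weights satisfy no accidental equation.

The method of Li et al. (2025) shows what is at stake. To find the effect of $L_1$ on its descendant $L_2$, it computes one candidate value from each surrogate of $L_2$ and accepts a value on which two surrogates agree. Surrogates that are children of $L_1$ give wrong values, and faithfulness forbids two wrong values to agree. Exact agreement has probability zero. With $N$ samples, however, agreement to within $N^{-1/2}$ is enough to mislead, and this has probability of order $N^{-1/2}$. More valid surrogates should make a misleading coincidence rarer, and sufficiently many should make it impossible.

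This raises two questions about an arbitrary graph. When can faithfulness be dropped altogether? When it cannot, how often must recovery fail? We answer both with one invariant.

| Coincidence number | Identifiable weights | Probability of failure |
|---|---|---|
| $\kappa\le 0$ | none | not applicable |
| $1\le\kappa<\infty$ | all but a set of codimension $\kappa$ | $N^{-\kappa/2}$ up to logarithms, for random weights |
| $\kappa=\infty$ | all | at most $e^{-cN}$, uniformly in the weights |

Our contributions are the following.

- We give a necessary and sufficient graphical condition for identifiability without faithfulness, and the exact codimension of the exceptions when it fails (Thm. 1). Latent hierarchies, observed causes of latent variables and cycles are all allowed.
- We determine the optimal error exponent of every generically identifiable graph (Thms. 2 and 3).
- We quantify the trade between pure children and faithfulness. Additional valid surrogates raise the exponent (Cor. 2). With a single latent root, faithfulness can be dropped only if some observed variables have a single latent parent (Cor. 3), yet six pure children can serve arbitrarily many latent variables.

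Earlier work, and the ideas we borrow from it, are discussed in App. A. All proofs are in App. C.

## 2 PRELIMINARY

Let $\mathbf V=\mathbf L\cup\mathbf O$ consist of $m$ latent and $n\ge2$ observed variables, and put $p=m+n$. A *model* is a system

$$Q\mathbf V=\epsilon, \tag{1}$$

where $Q$ is an invertible $p\times p$ matrix and the noises are independent and non-Gaussian. Constants count as Gaussian. Since $Q$ is invertible, its rows can be indexed by $\mathbf V$ so that the diagonal is nonzero. The graph $\mathcal G$ has an edge $u\to r$ when $u\ne r$ and $q_{ru}\ne0$, and the direct causal strength is $-q_{ru}/q_{rr}$. Cycles are allowed. As usual, every latent variable of the true graph has at least two children. Competing models are unrestricted.

Write $\mathrm{Ch}[v]=\{v\}\cup\mathrm{Ch}(v)$ and $\mathrm{Pa}[v]=\{v\}\cup\mathrm{Pa}(v)$, extended to sets by union. Column $v$ of $Q$ has support $\mathrm{Ch}[v]$, whose size we denote by $d_v$. The invertible matrices with graph $\mathcal G$ form an open subset $\Theta(\mathcal G)$ of $\mathbb R^D$, where $D=\sum_v d_v$.

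Let $\Pi$ be the matrix selecting the observed coordinates. The mixing matrix $M=M(Q)=\Pi Q^{-1}$ satisfies

$$\mathbf O=M\epsilon,\qquad MQ=\Pi,\qquad \ker M=\{Qy:\operatorname{supp}y\subseteq\mathbf L\}. \tag{2}$$

We call $Q$ *separated* if the columns of $M$ are nonzero and pairwise non-parallel. Equivalently, $\|Qy\|_0\ge3$ for every nonzero $y$ supported in $\mathbf L$.

Write $Q'\simeq Q$ if $Q'$ arises from $Q$ by permuting and rescaling the rows and the latent columns. For a directed acyclic graph (DAG), this changes only the names and units of the latent variables and the scales of the noises. For cyclic graphs it also permits the reversal of cycles, which is undetectable even without latent variables (Lacerda et al., 2008).

**Definition 1.** *(Identifiability)* A *rival* of a model is a model with the same law of $\mathbf O$ that has fewer latent variables, or has equally many and no more edges. A model is *identifiable* if every rival has $Q'\simeq Q$.

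**Remark.** Some preference for simple models is unavoidable, since latent variables can always be mixed with one another. We use minimality, as do Adams et al. (2021). Neither the model nor its rivals need be faithful.

## 3 IDENTIFICATION WITHOUT FAITHFULNESS

**Definition 2.** *(Purity)* Let $\emptyset\ne I\subseteq\mathbf V$. A set $Z\subseteq\mathrm{Ch}[I]$ is *cancellable* for $I$ if the following hold.

- (C1) $|\mathrm{Pa}[r]\cap I|\ge2$ for each $r\in Z$.
- (C2) $k(R)\le|\mathrm{Pa}[R]|-|R|$ for each $R\subseteq\mathbf V$. Here we form the hypergraph on $I\cap\mathrm{Pa}[R]$ with hyperedges $I\cap\mathrm{Pa}[r]$, $r\in R$, and $k(R)$ counts its connected components that are disjoint from $\mathrm{Pa}[R\setminus Z]$.

The *purity* $\rho(I)$ is the minimum of $|\mathrm{Ch}[I]\setminus Z|$ over cancellable sets $Z$.

**Remark.** Condition (C2) matters only when there are cycles. In a DAG it follows from (C1), by Lem. 2 below, so

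$$\rho(I)=\#\{r:\ |\mathrm{Pa}[r]\cap I|=1\}. \tag{3}$$

This counts the members of $I$ with no parent in $I$, together with the other nodes that have exactly one parent in $I$.

**Definition 3.** *(Coincidence number)* A *pair* $(v,J)$ consists of a node $v$ and a nonempty set $J\subseteq\mathbf L\setminus\{v\}$. Its *surplus* is

$$\sigma(v,J)=|\mathrm{Ch}[J]\setminus\mathrm{Ch}[v]|-|J|.$$

The pair is *critical* if $\rho(J\cup\{v\})\le d_v$. The *coincidence number* $\kappa=\kappa(\mathcal G)$ is the least surplus of a critical pair, and is $\infty$ if no pair is critical.

**Intuition.** Subtracting multiples of $v$ from the latent variables in $J$ changes the children of $v$ and leaves the data unchanged. The pair is critical if, for some weights, this need not increase the number of edges. The surplus counts the equations that such weights must satisfy.

**Example.** Let $L_1\to L_2$. Give $L_1$ and $L_2$ respectively $k_1$ and $k_2\ge1$ pure children, and give them $k_{12}$ common children, where $k_1>k_{12}\ge1$. All these children are observed and childless. Then $\rho(\{L_1,L_2\})=1+k_1+k_2$, $d_{L_1}=2+k_1+k_{12}$ and $d_{L_2}=1+k_2+k_{12}$. The only pair that can be critical is $(L_1,\{L_2\})$, so

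$$\kappa=k_2-1\ \text{ if }k_2\le k_{12}+1,\qquad \kappa=\infty\ \text{ otherwise.}\tag{4}$$

**§ High-level Overview.** We first show that unidentifiability can always be exhibited by changing one column of $Q$ (Lem. 1). We then determine which entries of that column can cancel (Lem. 2). A dimension count completes the classification (Thm. 1).

**§ Reducing to One Column.**

**Definition 4.** *(Witness)* A *witness* for $Q$ is a node $v$ together with a vector $x\ne e_v$ such that $x_v=1$, $\operatorname{supp}x\subseteq\mathbf L\cup\{v\}$ and $\|Qx\|_0\le d_v$.

**Lemma 1.** *A model is identifiable if and only if $Q$ has no witness. Every $Q$ that is not separated has a witness.*

In particular, identifiability does not depend on the noise laws.

**§ Locating Possible Cancellations.**

**Lemma 2.** *Let $I\neq\emptyset$ and $Z\subseteq\mathrm{Ch}[I]$.*

*(a) If $Z$ is cancellable, then some $Q\in\Theta(\mathcal G)$ has $(Q\mathbf 1_I)_Z=0$. In a DAG, (C1) alone suffices.*

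*(b) Let $B\ge1$ and $\gamma=1/(3p^2B^2)$. Suppose that the nonzero entries of $Q\in\Theta(\mathcal G)$ have modulus in $[1/B,B]$ and that $\|Q^{-1}\|\le B$. If some $x$ satisfies $|x_u|\ge1$ on $I$, $|x_u|\le\gamma$ off $I$, and $|(Qx)_r|\le\gamma$ on $Z$, then $Z$ is cancellable.*

**Remark.** Hence $\rho(I)$ is the least value of $\|Qx\|_0$ over all $Q\in\Theta(\mathcal G)$ and all $x$ with support $I$.

**§ Summary.**

**Theorem 1.** *For every graph $\mathcal G$, the following hold.*

*(a) $\kappa\le0$ if and only if some pair, critical or not, has surplus at most $0$. In this case no $Q\in\Theta(\mathcal G)$ is identifiable.*

*(b) If $1\le\kappa<\infty$, the unidentifiable matrices form a nonempty semialgebraic subset of $\Theta(\mathcal G)$ of codimension exactly $\kappa$.*

*(c) If $\kappa=\infty$, every $Q\in\Theta(\mathcal G)$ is identifiable.*

Substituting Eq. (3) into Def. 3 turns the condition $\kappa=\infty$ into a majority rule.

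**Corollary 1.** *A DAG is identifiable for all nonzero weights if and only if every pair $(v,J)$ satisfies*

$$\#\{r\notin\mathrm{Ch}[v]:\ |\mathrm{Pa}[r]\cap J|=1\}\ >\ |\mathrm{Ch}[J]\cap\mathrm{Ch}[v]|.$$

## 4 RECOVERY FROM FINITE SAMPLES

Let $\Theta_B(\mathcal G)$ be the compact set of $Q\in\Theta(\mathcal G)$ such that the nonzero entries have modulus in $[1/B,B]$, $\|Q^{-1}\|\le B$, and the columns of $M$ have norms and pairwise angles at least $1/B$. Angles are taken between lines.

**Assumption 1.** $Q\in\Theta_B(\mathcal G)$, and every noise law belongs to a weakly compact set $\mathcal N$ of non-Gaussian laws.

**Remark.** Every identifiable model satisfies Asmp. 1 for some $B$ and $\mathcal N$. The assumption excludes nearly absent edges, nearly singular systems and nearly redundant noises. It allows total effects, partial correlations and other minors to vanish by accident. The noises need not have any moments.

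An estimate $\hat Q$ *$\eta$-recovers* $Q$ if some $\tilde Q\simeq\hat Q$ has exactly the zero pattern of $Q$ and differs from $Q$ by at most $\eta$ in each entry. We compare laws on $\mathbb R^n$ through their characteristic functions:

$$\Delta(P,P')=\Big(\int|\varphi_P-\varphi_{P'}|^2\,d\nu\Big)^{1/2},$$

where $\nu$ is the standard Gaussian measure.

---

**Algorithm 1:** Simplest fit.

**Input:** the empirical law $\hat P$ of $N$ independent samples, a bound $B$, a tolerance $\delta$.

1. Call $Q'$ *feasible* if $Q'\in\Theta_B(\mathcal G')$ for some graph $\mathcal G'$ and, for some independent noises, its observed law $P'$ satisfies $\Delta(P',\hat P)<\delta$.
2. Among the feasible matrices with the fewest latent variables, return one with the fewest edges.

---

Searching a fixed countable dense set of candidates for each graph makes the output measurable. The algorithm is not given $\mathcal G$, $m$, $\kappa$ or $\mathcal N$.

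**§ High-level Overview.** A fit within $\delta$ determines the columns of $M$ to within $O(\delta)$, up to scale (Lem. 3). A wrong output therefore yields an approximate witness, and the weights that admit one have volume about $\delta^\kappa$ (Lem. 4). Conversely, a set of weights of that volume cannot be told apart from a rival.

**§ Estimating the Mixing Directions.**

**Lemma 3.** *There are $C,\delta_0>0$, depending only on $\mathcal G,B,\mathcal N$, with the following property. Let $P$ be the observed law of a model satisfying Asmp. 1. Let $P'$ be the law of $M'\epsilon'$, where $\epsilon'$ has $p'\le p$ independent coordinates. If $\Delta(P,P')\le\delta\le\delta_0$, then $p'=p$, and the columns of $M'$ are nonzero and can be ordered to make angles at most $C\delta$ with those of $M$.*

**§ Measuring Near-Coincidences.** Fix $0<\tau<1\le C_0$. Let $E(\delta)$ be the set of $Q\in\Theta_B(\mathcal G)$ for which there exist a node $v$, a set $S$ with $|S|\le d_v$, and a vector $x$ supported in $\mathbf L\cup\{v\}$ such that

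$$x_v=1,\qquad \tau\le\|x-e_v\|_\infty\le C_0,\qquad |(Qx)_r|\le\delta\ \text{ for all }r\notin S. \tag{5}$$

**Lemma 4.** *For all small $\delta$, $\operatorname{vol}E(\delta)\le C\delta^\kappa\log^m(1/\delta)$ if $1\le\kappa<\infty$, and $E(\delta)=\emptyset$ if $\kappa=\infty$.*

**Intuition.** This does not follow from Thm. 1, because the set where equations nearly hold can be much larger than their codimension suggests. The proof shows that nearly every level set of $|x|$ gives a critical pair, and adds up the surpluses over the levels.

**§ Summary.**

**Theorem 2.** *Let $\kappa\ge1$, and fix $B$, $\mathcal N$ and $\eta>0$. There are $C,\delta_0>0$ such that, whenever $2N^{-1/2}\le\delta\le\delta_0$, there is a set $E\subseteq\Theta_B(\mathcal G)$ with the following property. For every model satisfying Asmp. 1 with $Q\notin E$, Alg. 1 $\eta$-recovers $Q$ with probability at least $1-e^{-N\delta^2/8}$. Moreover:*

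*(a) If $\kappa<\infty$, then $\operatorname{vol}E\le C\delta^\kappa\log^m(1/\delta)$. Hence, if $Q$ is drawn from a bounded density on $\Theta_B(\mathcal G)$ and $\delta=N^{-1/2}\log N$, the probability of failure is*

$$O\big(N^{-\kappa/2}(\log N)^{\kappa+m}\big).$$

*(b) If $\kappa=\infty$, then $E=\emptyset$, and $\eta$ may be replaced by $C\delta$.*

**Remark.** In (b), a fixed $\delta$ recovers the graph with exponentially small error probability, and $\delta\asymp N^{-1/2}$ estimates all weights at the parametric rate. Both statements are uniform under Asmp. 1.

**Theorem 3.** *Let $1\le\kappa<\infty$. There is a graph $\mathcal G'$, with as many latent variables and edges as $\mathcal G$, such that the following holds for all large $B$ and small $\eta$. Let the noises be standard logistic, and draw $Q$ uniformly from $\Theta_B(\mathcal G)$ or from $\Theta_B(\mathcal G')$. For every estimator, the two probabilities of failing to $\eta$-recover $Q$ sum to at least $cN^{-\kappa/2}$, where $c>0$ does not depend on $N$ or on the estimator.*

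*If $\mathcal G$ is a DAG, then $\mathcal G'$ differs from $\mathcal G$ under every naming of the latent variables, and the same bound holds for every test between the two graphs. If, in addition, $\kappa$ is attained by a critical pair $(v,J)$ in which $J$ contains no ancestor of $v$, then $\mathcal G'$ can be taken to be a DAG.*

## 5 HOMOLOGOUS SURROGATES AND PURE CHILDREN

In this section, as in Li et al. (2025), $\mathcal G$ is a DAG with no edge from $\mathbf O$ to $\mathbf L$. We recall their definitions. The set $\mathrm{GHSu}(L)$ of *generalized homologous surrogates* consists of the observed children of $L$ whose other latent parents are ancestors of $L$. A *homologous surrogate* of $L$ is a childless observed child whose latent ancestors are $L$ and the ancestors of $L$, and which has no observed ancestor descending from $L$. Their *full-recovery assumption* gives each latent variable a homologous surrogate and two children. It also requires, for each ancestor $L'$ of $L$, two members of $\mathrm{GHSu}(L)$ that are not children of $L'$.

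**Corollary 2.** *(a) Under the full-recovery assumption, every $Q\in\Theta(\mathcal G)$ is separated. If also no observed variable is a parent of all children of a latent variable, then $\kappa\ge1$.*

*(b) Let $h\ge2$. Suppose that, for every latent $L$ and every other node $v$, at least $h$ members of $\{L\}\cup\mathrm{GHSu}(L)$ lie outside $\mathrm{Ch}[v]$. Then $\kappa\ge h-1$.*

**Remark.** The extra condition in (a) is needed because our rivals may have edges from $\mathbf O$ to $\mathbf L$.

**Corollary 3.** *Suppose that $m\ge2$ and that $\mathcal G$ is identifiable for all weights. Then the number of latent roots, plus the number of observed variables with exactly one latent parent, exceeds $d_L$ for every latent $L$.*

Three cases illustrate the range of behavior.

**Case 1: the value of a valid surrogate.** Take the example of Sec. 3 with $k_{12}=3$. The full-recovery assumption holds for every $k_2\ge2$, but the attainable rates differ. The rival in Thm. 3 is a DAG here, so knowing acyclicity does not help.

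| $k_2$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\kappa$ | 0 | 1 | 2 | 3 | $\infty$ |
| Failure rate, up to logarithms | unidentifiable | $N^{-1/2}$ | $N^{-1}$ | $N^{-3/2}$ | at most $e^{-cN}$ |

**Case 2: six pure children in total.** Let $L_1\to\cdots\to L_m$ with $m\ge4$. For each set of integers $\{i,j\}$ that meets $\{1,\dots,m\}$ and has $|i-j|\in\{1,2\}$, add an observed child of those of $L_i,L_j$ that exist. There are $2m+3$ observed variables, six of which are pure children. The full-recovery assumption fails, yet $\kappa=\infty$.

**Case 3: no pure children.** Take an undirected triangle-free graph on $\mathbf O$ with minimum degree at least two, and replace each edge by a latent common parent of its endpoints. Then $\kappa=\infty$.

## 6 CONCLUSION

The coincidence number decides whether a linear non-Gaussian model is identifiable for no weights, for almost all weights or for all weights. In the middle case it is the codimension of the exceptional set and twice the optimal error exponent. It thus measures exactly how far a given arrangement of surrogates relies on faithfulness.

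**Limitations.** Alg. 1 is an exhaustive search, and our constants depend on the graph. We claim neither computational efficiency nor high-dimensional rates, and we report no experiments. The upper and lower bounds differ by logarithmic factors. Finally, the rivals may be cyclic. Our positive results carry over to a learner that assumes acyclicity, but we prove optimality for such a learner only under the last condition of Thm. 3.

# A RELATED WORKS

The closest work is that of Adams et al. (2021), who characterize identifiability of acyclic models under a faithfulness assumption. The threshold $\kappa\ge1$ is the counterpart of their condition and resembles the expansion condition of Anandkumar et al. (2013). We do not regard that threshold as new. Dai et al. (2026) determine when two graphs with latent variables and cycles generate the same set of distributions, and Cai & Hara (2026) recover a sparsest DAG for generic parameters. Our subject is the set of weights at which otherwise distinguishable graphs collide, and its statistical cost. The use of column operations to describe competing models goes back at least to Adams et al. (2021).

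Drton et al. (2011) characterize identifiability at all parameter values for Gaussian models with a *known* mixed graph. Asiaee et al. (2026) study generic identification and estimation of sparsest Gaussian representations. Robins et al. (2003) and Genin (2021) show that faithfulness alone does not permit uniform error control. Uhler et al. (2013) and Lin et al. (2014) measure the parameters at which partial correlations nearly vanish. We take from them the idea of measuring near-coincidences by volume, and apply it to the coincidences that defeat every method.

The contrast between agreement and majority is familiar for invalid instruments, as the plurality rule (Guo et al., 2018) and the majority rule (Kang et al., 2016). Eq. (3) is the unique-neighbor count of coding theory (Sipser & Spielman, 1996). Lem. 3 makes quantitative the classical uniqueness argument for linear mixtures (Kagan et al., 1973; Eriksson & Koivunen, 2004). The combination of nets and small-ball bounds in Lem. 4 is a standard device of random matrix theory (Rudelson & Vershynin, 2008).

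# B NOTATIONS

| Notation | Description |
|---|---|
| $e_v$, $\mathbf 1_I$ | Indicator vectors of a node and of a set |
| $Q_{Z,J}$ | Submatrix with rows $Z$ and columns $J$ |
| $T_{v,x}$ | Identity matrix with column $v$ replaced by $x$ |
| $\rho$, $\sigma$, $\kappa$ | Purity, surplus, coincidence number |
| $c$, $C$ | Positive constants independent of $\delta$, $N$ and the model within Asmp. 1 |

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_0$ for the number of nonzero entries. A *monomial* matrix has exactly one nonzero entry in each row and column.

# C PROOF

## C.1 IMPORTANT LEMMAS

**Rado's Theorem** (Rado, 1942). Finitely many subspaces $W_r$ admit linearly independent representatives $w_r\in W_r$ if and only if $\dim\sum_{r\in R}W_r\ge|R|$ for every index set $R$.

**Theorems of Marcinkiewicz and Cramér** (see Kagan et al., 1973). A characteristic function that equals the exponential of a polynomial near $0$ is Gaussian. If a sum of independent variables is Gaussian, so is each summand.

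We also use standard facts about dimension. A nonempty zero set of $k$ polynomials in a Zariski-open subset of $\mathbb C^\ell$ has dimension at least $\ell-k$. A semialgebraic map does not raise dimension, preserves it if injective, and lowers it if all nonempty fibers have positive dimension (Bochnak et al., 1998).

We prove Lem. 3 first, since Lem. 1 uses it.

*Proof of Lem. 3.* Let $a_i$ and $a_i'$ be the columns of $M$ and $M'$. Pad $M'$ with zero columns until it has $p$ columns.

1. For $0<s\le1$, the centered Gaussian law with covariance $s^2\mathrm{Id}$ has density at most $s^{-n}$ relative to $\nu$. Integrating the characteristic functions against it shows that the expectations of $e^{-s^2\|\mathbf O\|^2/2}$ under $P$ and $P'$ differ by at most $s^{-n}\delta$. The laws allowed by Asmp. 1 are tight, so we can fix $s$ and then $\delta_0$ to make both expectations at least $19/20$. Both laws then give mass at most $1/8$ to $\{\|\mathbf O\|>2/s\}$. Hence both characteristic functions are within $1/2$ of $1$ on the ball $\mathbb B=\{\|t\|<s/8\}$.

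   On $\mathbb B$, their principal logarithms satisfy $|\psi-\psi'|\le2|\varphi_P-\varphi_{P'}|$ and
$$\psi(t)=\sum_i\psi_i(\langle a_i,t\rangle),\qquad\psi'(t)=\sum_i\psi_i'(\langle a_i',t\rangle),$$
where $\psi_i,\psi_i'$ are the continuous logarithms of the noise characteristic functions that vanish at $0$.

2. Fix $j$, put $F_j(t)=\psi_j(\langle a_j,t\rangle)$, and let $\partial$ be the derivative along $a_j/\|a_j\|$. Let $b$ range over the $2p-1$ vectors $a_i$ ($i\ne j$) and $a_i'$. Choose a unit vector $h_b\perp b$ with $\langle h_b,a_j\rangle=\|a_j\|\sin\angle(b,a_j)$, reading the sine as $1$ when $b=0$.

   In the sense of distributions, $\prod_b\partial_{h_b}$ annihilates every term of $\psi-\psi'$ except $F_j$, which it maps to $\prod_b\sin\angle(b,a_j)\,\partial^{2p-1}F_j$. Therefore every test function $\chi\in C_c^\infty(\mathbb B)$ satisfies
$$\prod_b\sin\angle(b,a_j)\cdot\Big|\int F_j\,\partial^{2p-1}\chi\Big|\le C_\chi\delta. \tag{6}$$

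3. For some $\chi$ the integral is nonzero. Otherwise $\psi_j$ would be a polynomial near $0$, contrary to Marcinkiewicz's theorem. The integral is continuous in $Q$ and in the noise law, because weak convergence implies locally uniform convergence of characteristic functions. By compactness, there is a finite family of test functions such that, for every allowed model and every $j$, one of them makes the integral at least $c$ in modulus.

   The angles between the $a_i$ are at least $1/B$, so Eq. (6) gives $\prod_i\sin\angle(a_i',a_j)\le C\delta$. Thus each $a_j$ is within angle $C\delta^{1/p}$ of a nonzero $a_i'$. For small $\delta_0$ this assignment is a bijection, so no padding occurred. The other $p-1$ sines in each product are then at least $c$, and the matched angle is at most $C\delta$. $\square$

## C.2 PROOF OF THEORETICAL RESULTS IN SEC. 3

*Proof of Lem. 1.* Suppose first that $Q$ is not separated. Some nonzero $y$ supported in $\mathbf L$ has $\|Qy\|_0\le2$. Since $d_u\ge3$ for latent $u$, the vector $y$ has at least two nonzero entries, and a multiple of it is a witness. To construct a rival, delete a zero column of $M$, or merge two parallel columns and their noises. The merged noise is non-Gaussian by Cramér's theorem. The resulting $n\times(p-1)$ matrix has rank $n$. Completing it to an invertible matrix and inverting gives a rival with $m-1$ latent variables. So we may assume that $Q$ is separated.

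"Only if". Let $(v,x)$ be a witness and put $Q'=QT_{v,x}$. Since $\Pi T_{v,x}=\Pi$, we have $M(Q')=M$. Also $Q'$ has no more nonzero entries than $Q$, so with the same noises it is a rival. Suppose that $Q'=HQK$, where $H,K$ are monomial and $\Pi K=\Pi$. Then $M=MH^{-1}$, and separation forces $H=\mathrm{Id}$. This gives $T_{v,x}=K$, which is impossible because $x\ne e_v$.

"If". Let $Q'$ be a rival. By Lem. 3 with $\delta=0$, it has $m$ latent variables, and after permuting and rescaling its rows we have $M(Q')=M$. The matrix $T=Q^{-1}Q'$ satisfies $\Pi T=MQ'=\Pi$, so its latent block is invertible. Permute and rescale the latent columns of $Q'$ so that $T$ has unit diagonal. Column $v$ of $T$ is a vector $x$ with $x_v=1$ and support in $\mathbf L\cup\{v\}$. As there is no witness, either $x=e_v$ or $\|Q'e_v\|_0>d_v$. But $Q'$ has at most $\sum_vd_v$ nonzero entries. Hence $T=\mathrm{Id}$. $\square$

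*Proof of Lem. 2.* (a) Let $W_r$ be the space of vectors $w$ supported in $\mathrm{Pa}[r]$, subject to $\langle w,\mathbf 1_I\rangle=0$ when $r\in Z$. A vector on $\mathrm{Pa}[R]$ is orthogonal to $\sum_{r\in R}W_r$ exactly when it vanishes off $I$, is constant on each component of the hypergraph in (C2), and vanishes on the components that meet $\mathrm{Pa}[R\setminus Z]$. Hence
$$\dim\sum_{r\in R}W_r=|\mathrm{Pa}[R]|-k(R).$$
By (C2) and Rado's theorem, the determinant does not vanish identically on the space of matrices with rows in the $W_r$. By (C1), no entry $q_{ru}$ with $u\in\mathrm{Pa}[r]$ vanishes identically there. A generic such matrix therefore lies in $\Theta(\mathcal G)$. In a DAG the determinant is the product of the diagonal entries, so (C1) suffices.

(b) Put $\beta=\gamma(1+pB)\le2/(3pB)$. If some $r\in Z$ had $\mathrm{Pa}[r]\cap I=\{u\}$, then $1/B\le|q_{ru}x_u|\le\beta$, which is false. This proves (C1).

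Fix $R$. For each of the $k(R)$ components counted in (C2), restrict $x$ to that component and normalize. This gives orthonormal vectors supported in $\mathrm{Pa}[R]$. For $r\in R$, the set $\mathrm{Pa}[r]$ meets at most one of these components. If it does, then $r\in Z$ and the component contains all of $I\cap\mathrm{Pa}[r]$. Consequently, every unit vector $y$ in their span has $|(Qy)_r|\le\beta$ for $r\in R$, and so $\|(Qy)_R\|<1/B$.

On the other hand, the submatrix with rows $R$ has $|R|$ singular values, each at least $1/B$. So every unit vector $y$ in its row space has $\|(Qy)_R\|\ge1/B$. These two subspaces of $\mathbb R^{\mathrm{Pa}[R]}$ meet only in $0$, and therefore $k(R)+|R|\le|\mathrm{Pa}[R]|$. $\square$

**Dimension counts.** For a pair $(v,J)$ write $I=J\cup\{v\}$. Since $|\mathrm{Ch}[I]|=d_v+|J|+\sigma(v,J)$, every cancellable $Z$ with $|\mathrm{Ch}[I]\setminus Z|\le d_v$ satisfies

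$$|Z|-|J|\ \ge\ \kappa+\big(d_v-|\mathrm{Ch}[I]\setminus Z|\big)\ \ge\ \kappa. \tag{7}$$

For $Z\subseteq\mathrm{Ch}[I]$ define
$$X(v,J,Z)=\{(Q,x):\ Q\in\Theta(\mathcal G),\ \operatorname{supp}x=I,\ x_v=1,\ (Qx)_Z=0\}.$$
Multiplying column $u\in J$ by $x_u$ identifies this set with the product of $(\mathbb R\setminus\{0\})^J$ and a Zariski-open subset of the linear space $\prod_rW_r$. By Lem. 2, it is nonempty exactly when $Z$ is cancellable. In that case

$$\dim X(v,J,Z)=D+|J|-|Z|. \tag{8}$$

The same description holds over $\mathbb C$. The complex version, if nonempty, is thus irreducible of this dimension, and its real points are Zariski dense.

By Lem. 1, the unidentifiable set $\mathcal U$ is the union of the projections of the sets $X(v,J,Z)$ with $|\mathrm{Ch}[I]\setminus Z|\le d_v$. So $\mathcal U$ is semialgebraic, it is empty if $\kappa=\infty$, and otherwise

$$\dim\mathcal U\le D-\kappa. \tag{9}$$

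Two subsets of $\mathcal U$ have dimension at most $D-\kappa-1$.

- Let $\mathcal U_1$ consist of the matrices that are not separated. Each has a witness with $\|Qx\|_0\le2<d_v$, so Eq. (7) gives $|Z|-|J|\ge\kappa+1$.
- Let $\mathcal U_2$ consist of the $Q$ such that $Qy$ is supported in $\mathrm{Ch}[v]$ for some $v$ and some nonzero $y$ supported in $\mathbf L\setminus\{v\}$. This is the union of the projections of the sets $X(v,J,\mathrm{Ch}[I]\setminus\mathrm{Ch}[v])$. Their fibers have positive dimension, because $x-e_v$ can be rescaled.

**Lemma 5.** *Let $1\le\kappa<\infty$, and let $(v,J_0)$ be a critical pair of surplus $\kappa$. There are a nonempty $J\subseteq J_0$, a set $Z$ and a point $(Q^\circ,x^\circ)\in X(v,J,Z)$ such that:*

1. *$|Z|=|J|+\kappa$, and $Q^\circ_{Z,J}$ has full column rank;*
2. *$S:=\operatorname{supp}(Q^\circ x^\circ)$ equals $\mathrm{Ch}[I]\setminus Z$ and has $d_v$ elements;*
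3. *$Q^\circ\notin\mathcal U_1\cup\mathcal U_2$.*

*If $\mathcal G$ is a DAG, we can also ensure that $\mathrm{Ch}(v)\not\subseteq S$.*

**Proof sketch.** We first find equations that determine $x$ uniquely. We then move to a generic solution of these equations, allowing the support of $x$ to change.

*Proof.* Step 1. Put $I_0=J_0\cup\{v\}$. By Lem. 2(a), some $Q$ has a witness $(v,x)$ supported in $I_0$. For this $Q$, choose such a witness minimizing $\|Qx\|_0$, and put $Z_1=\mathrm{Ch}[I_0]\setminus\operatorname{supp}(Qx)$.

The matrix $Q_{Z_1,J_0}$ has full column rank. Indeed, a nonzero null vector $y$ would give $Qy\ne0$ supported in $\operatorname{supp}(Qx)$. Some $x+ty$ would then satisfy $\|Q(x+ty)\|_0<\|Qx\|_0\le d_v$. It would differ from $e_v$ and be a sparser witness. Since $|Z_1|\ge|J_0|+\kappa$, we can choose $Z_0\subseteq Z_1$ of size $|J_0|+\kappa$ with $Q_{Z_0,J_0}$ still of full column rank. Note that $|\mathrm{Ch}[I_0]\setminus Z_0|=d_v$.

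Step 2. Consider the complex points $(Q,x)$ such that $Q$ is invertible with graph $\mathcal G$, $Q_{Z_0,J_0}$ has full column rank, $x\in e_v+\mathbb C^{J_0}$, $x\ne e_v$, and $(Qx)_{Z_0}=0$. This set is nonempty by Step 1, so its dimension is at least $D+|J_0|-|Z_0|=D-\kappa$.

Partition it according to the support $I=J\cup\{v\}$ of $x$, and take a part of dimension at least $D-\kappa$. This part is Zariski open in the complex version of $X(v,J,Z)$, where $Z=Z_0\cap\mathrm{Ch}[I]$. Hence $Z$ is cancellable, and Eq. (8) gives $|Z|-|J|\le\kappa$. Since $\mathrm{Ch}[I]\setminus Z\subseteq\mathrm{Ch}[I_0]\setminus Z_0$, Eq. (7) forces
$$|Z|=|J|+\kappa,\qquad \mathrm{Ch}[I]\setminus Z=\mathrm{Ch}[I_0]\setminus Z_0.$$
On this part $Q_{Z,J}$ has full column rank, because the rows in $Z_0\setminus Z$ vanish on $J$. The rows outside $Z$ are subject to no equation, so requiring $(Qx)_r\ne0$ for all $r\in\mathrm{Ch}[I]\setminus Z$ leaves a nonempty Zariski-open set. Its real points have dimension $D-\kappa$, and they project injectively to $\Theta(\mathcal G)$ by the rank condition. Some of them therefore project outside $\mathcal U_1\cup\mathcal U_2$. This proves 1–3.

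Step 3. Suppose that $\mathrm{Ch}(v)\subseteq S$, and put $y=x^\circ-e_v$. As $Q^\circ\notin\mathcal U_2$, we have $S\ne\mathrm{Ch}[v]$. Hence $v\in Z$ and $S=\mathrm{Ch}(v)\cup\{r\}$ for some $r\notin\mathrm{Ch}[v]$. The vector $Q^\circ y$ is supported in $\mathrm{Ch}[v]\cup\{r\}$ and has at least three nonzero entries. So $(Q^\circ y)_w\ne0$ for some $w\in\mathrm{Ch}(v)$.

Choose $t\neq0$ with $(Q^\circ(e_v+ty))_w=0$, and put $Z'=(Z\setminus\{v\})\cup\{w\}$. The rows in $Z\setminus\{v\}$ annihilate both $e_v$ and $y$, and they have rank $|J|-1$ on the columns $J$. Row $w$ does not annihilate $y$, so $Q^\circ_{Z',J}$ has full column rank. Now repeat Step 2 with $(J,Z')$ in place of $(J_0,Z_0)$. The resulting set $S$ omits $w$. $\square$

*Proof of Thm. 1.* Part (c) was shown above Eq. (9). For (b), Step 2 of Lem. 5 exhibits a subset of $\mathcal U$ of dimension $D-\kappa$, which matches Eq. (9).

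For (a), if $\kappa\le0$ then some pair has surplus at most $0$ by definition. Conversely, let $\sigma(v,J)\le0$ and take any $Q\in\Theta(\mathcal G)$. Solving at most $|J|-1$ homogeneous equations gives $y\ne0$, supported in $J$, such that $Qy$ has at most one nonzero entry outside $\mathrm{Ch}[v]$. If $Qy$ has a nonzero entry in $\mathrm{Ch}[v]$, choose $t$ so that $Q(e_v+ty)$ vanishes there. Then $e_v+ty$ is a witness. Otherwise $\|Qy\|_0=1$, and $Q$ is not separated. Hence $\mathcal U=\Theta(\mathcal G)$, and Eq. (9) gives $\kappa\le0$. $\square$

## C.3 PROOF OF THEORETICAL RESULTS IN SEC. 4

*Proof of Lem. 4.* There are finitely many choices of $v$ and $S$, so we fix them. Let $(Q,x)$ satisfy Eq. (5). For $u\ne v$, let $s_u$ be the least number of the form $2^k\delta$, with $k\ge0$ an integer, such that $|x_u|\le s_u$. Put $s_v=1$. At most $C\log^m(1/\delta)$ scale vectors $s$ occur. Fix one that occurs, and for $\delta\le t\le2C_0$ define
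$$I_t=\{u:s_u>t\},\qquad J_t=I_t\setminus\{v\},\qquad Z_t=\mathrm{Ch}[I_t]\setminus S.$$

1. With $\gamma$ as in Lem. 2, call $t$ *regular* if $\delta/\gamma\le t<\tau$ and no $s_u$ lies in $(\gamma t,2t]$. The other values of $t$ have measure at most $C$ under $dt/t$. For regular $t$ we have $v\in I_t$ and $\emptyset\ne J_t\subseteq\mathbf L$. Moreover $|x_u|>t$ on $I_t$, $|x_u|\le\gamma t$ off $I_t$, and $|(Qx)_r|\le\gamma t$ on $Z_t$. Lem. 2(b), applied to $x/t$, shows that $Z_t$ is cancellable for $I_t$. Since $|S|\le d_v$, the pair $(v,J_t)$ is critical.

   Regular values exist when $\delta$ is small, which proves the claim for $\kappa=\infty$. For finite $\kappa$, Eq. (7) gives
$$\int_\delta^{2C_0}\big(|Z_t|-|J_t|\big)\frac{dt}t\ \ge\ \kappa\log\frac1\delta-C. \tag{10}$$

2. Round each $x_u$ with $u\neq v$ away from zero to a multiple of $\delta$, leaving zeros unchanged, and call the result $y$. Then $|y_u|\le s_u$, and $|y_u|\ge s_u/2$ whenever $s_u>\delta$. The number of possible $y$ is at most
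$$3^m\prod_{u\ne v}\frac{s_u}\delta=3^m\exp\int_\delta^{2C_0}|J_t|\frac{dt}t .$$

3. For $r\notin S$ we have $|(Qy)_r|\le(1+pB)\delta$. Put $w_r=\max_{u\in\mathrm{Pa}[r]}s_u$. For fixed $y$, this inequality confines row $r$ to a subset of $[-B,B]^{\mathrm{Pa}[r]}$ of volume at most $C\delta/w_r$. Such a row belongs to $Z_t$ exactly when $w_r>t$. So the matrices compatible with $y$ have volume at most
$$C\prod_{r\notin S}\frac\delta{w_r}=C\exp\Big(-\int_\delta^{2C_0}|Z_t|\frac{dt}t\Big).$$

By Eq. (10), the product of the last two bounds is at most $C\delta^\kappa$. Summing over the scale vectors proves the lemma. $\square$

*Proof of Thm. 2.* We have $\mathbb E\Delta(\hat P,P)^2\le1/N$, and changing one sample changes $\Delta(\hat P,P)$ by at most $2/N$. By the bounded differences inequality, $\Delta(\hat P,P)<\delta$ with probability at least $1-e^{-N\delta^2/8}$. We work on this event.

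The true model is feasible, so the output $\hat Q$ has at most $m$ latent variables, and its fitted law is within $2\delta$ of $P$. By Lem. 3, it has exactly $m$ latent variables. It therefore has at most $D$ nonzero entries. The columns of both mixing matrices have norms in $[1/B,B]$. So we can permute the rows of $\hat Q$, and rescale them by factors of modulus in $[B^{-2},B^2]$, to obtain $\tilde Q$ with $M(\tilde Q)=M+O(\delta)$.

The matrix $Q^{-1}\tilde Q$ and its inverse are bounded, and its observed rows are $M\tilde Q=\Pi+O(\delta)$. Replace these rows by $\Pi$ and call the result $T$. Then $QT=\tilde Q+O(\delta)$ and $|\det T|\ge c$. Some term in the expansion of the determinant of the latent block has all its factors at least $c$ in modulus. After permuting and boundedly rescaling the latent columns of $T$ and $\tilde Q$, we may thus assume that $T$ has unit diagonal.

Let $x=Te_v$ and $S_v=\operatorname{supp}(\tilde Qe_v)$. Then $x_v=1$ and $\operatorname{supp}x\subseteq\mathbf L\cup\{v\}$. For a constant $C_0\ge1$, we also have $\|x\|_\infty\le C_0$ and $|(Qx)_r|\le C_0\delta$ off $S_v$. Set $\tau=\min(\eta,1/B)/(2pB)$ and $E=E(C_0\delta)$.

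If $Q\notin E$, then for each $v$ either $|S_v|>d_v$ or $\|x-e_v\|_\infty<\tau$. In the second case, for small $\delta_0$, column $v$ of $\tilde Q$ differs entrywise from that of $Q$ by less than $\min(\eta,1/B)$. In particular $S_v\supseteq\mathrm{Ch}[v]$. Since $\sum_v|S_v|\le D$, the second case holds for every $v$, and $S_v=\mathrm{Ch}[v]$. Thus $\hat Q$ $\eta$-recovers $Q$. Lem. 4 gives the claims about $E$, and (a) follows.

Finally, let $\kappa=\infty$. Then $\mathcal U_2=\emptyset$, so the map $y\mapsto(Qy)_{\mathbf V\setminus\mathrm{Ch}[v]}$ is injective on vectors supported in $\mathbf L\setminus\{v\}$. By compactness, it is bounded below uniformly over $\Theta_B(\mathcal G)$. Applying it to $y=x-e_v$ gives $\|x-e_v\|\le C\delta$, which proves (b). $\square$

**Proof sketch of Thm. 3.** Lem. 5 yields a manifold of codimension $\kappa$ on which $\mathcal G$ and $\mathcal G'$ generate the same laws. Near it we match the parameters of the two graphs by a diffeomorphism. Matched parameters within distance $cN^{-1/2}$ of the manifold cannot be distinguished.

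*Proof of Thm. 3.* Take $(v,J,Z,Q^\circ,x^\circ,S)$ from Lem. 5. The zero pattern of $Q^\circ T_{v,x^\circ}$ differs from that of $Q^\circ$ only in column $v$, whose support is now $S$. Let $\mathcal G'$ be a graph with this pattern. This may require reindexing the rows, which affects nothing below. Both parameter spaces have dimension $D$. Both matrices have the same separated mixing matrix, so for large $B$ they are interior points of $\Theta_B(\mathcal G)$ and $\Theta_B(\mathcal G')$.

1. *Matching the parameters.* Choose $Z_*\subseteq Z$ with $Q^\circ_{Z_*,J}$ invertible. For $Q$ near $Q^\circ$, let $x(Q)\in e_v+\mathbb R^J$ solve $(Qx)_{Z_*}=0$. It depends smoothly on the rows in $Z_*$ and on no others. Each of the remaining $\kappa$ equations $(Qx(Q))_r=0$, $r\in Z\setminus Z_*$, can be solved for an entry of its own row. They therefore define a manifold $\mathcal M$ of codimension $\kappa$ through $Q^\circ$.

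   The map $\Phi(Q)=QT_{v,x(Q)}$ sends $\mathcal M$ into $\Theta(\mathcal G')$ and preserves the mixing matrix. It is an immersion at $Q^\circ$. Indeed, suppose that a tangent vector $\dot Q$ has $\dot\Phi=0$. Then $\dot Q$ vanishes outside column $v$, and $\dot Qe_v+Q^\circ\dot x=0$. So $Q^\circ\dot x$ is supported in $\mathrm{Ch}[v]$. As $Q^\circ\notin\mathcal U_2$, we get $\dot x=0$ and then $\dot Q=0$. By the inverse function theorem, $\Phi$ extends to a diffeomorphism $\Psi$ between neighborhoods of $Q^\circ$ and $\Phi(Q^\circ)$.

2. *Matched parameters are hard to distinguish.* Write the logistic density as $e^{-g}$, where $g''$ is bounded. The Kullback–Leibler divergence between the laws of $\mathbf V$ under $Q$ and $HQ$ is
$$-\log|\det H|+\sum_r\mathbb E\big[g((H\epsilon)_r)-g(\epsilon_r)\big].$$
This is a nonnegative $C^2$ function of $H$ that vanishes at $\mathrm{Id}$, so it is $O(\|H-\mathrm{Id}\|^2)$.

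   Let $Q$ be within $\delta$ of some $Q^*\in\mathcal M$ near $Q^\circ$. Then $\Psi(Q)$ is within $C\delta$ of $\Phi(Q^*)$, which has the same observed law as $Q^*$. By Pinsker's inequality, the laws of $N$ observed samples under $Q$ and $\Psi(Q)$ have total variation distance at most $C\delta\sqrt N$. This is at most $1/2$ for $\delta=cN^{-1/2}$. The set $\mathcal T$ of such $Q$ has volume at least $cN^{-\kappa/2}$.

3. *No output serves both.* For small $\eta$ and small neighborhoods, no matrix $\eta$-recovers both $Q$ and $\Psi(Q)$. Otherwise there would be sequences $Q_i\to Q^\circ$ and $H_iQ_iK_i\to Q^\circ T_{v,x^\circ}$, with $H_i,K_i$ monomial and $\Pi K_i=\Pi$. Both $M(Q_i)$ and $M(Q_i)H_i^{-1}$ would tend to $M(Q^\circ)$, so separation would force $H_i\to\mathrm{Id}$. Then $K_i\to T_{v,x^\circ}$, which is impossible because $x^\circ$ has at least two nonzero entries.

   Hence, for $Q\in\mathcal T$, the failure probabilities at $Q$ and at $\Psi(Q)$ sum to at least $1/2$. The Jacobian of $\Psi$ is bounded below, so integrating over $\mathcal T$ gives the stated bound. The same integration applies to the two error probabilities of any test.

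4. *The graphs differ when $\mathcal G$ is a DAG.* Put $S_v=S$, and $S_u=\mathrm{Ch}[u]$ for $u\ne v$. Suppose that a row permutation $\alpha$ and a permutation $\beta$ of the latent columns satisfy $\alpha(\mathrm{Ch}[u])=S_{\beta(u)}$ for all $u$. By Thm. 1(a), the support of each latent column of $\mathcal G$ has at least two elements outside the support of any other column. The new pattern, being isomorphic, shares this property.

   Suppose that $\alpha$ fixes every child of $u$. Then $S_{\beta(u)}=\mathrm{Ch}(u)\cup\{\alpha(u)\}$. If $\beta(u)\ne u$, the property fails in the old pattern when $\beta(u)\ne v$, and in the new pattern when $\beta(u)=v$. So $\beta(u)=u$, and if $u\ne v$ then also $\alpha(u)=u$. Apply this to the descendants of $v$ in reverse topological order, and then to $v$. We obtain $\mathrm{Ch}(v)\subseteq S$, contrary to Lem. 5.

Finally, suppose that the set $J_0$ used in Lem. 5 contains no ancestor of $v$. Then $v\in S$ by (C1), and $S\subseteq\mathrm{Ch}[I]$ contains no ancestor of $v$. So $\mathcal G'$ arises from $\mathcal G$ by replacing the children of $v$ with non-ancestors of $v$, and it is a DAG. $\square$

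## C.4 PROOF OF THEORETICAL RESULTS IN SEC. 5

*Proof of Cor. 2.* The sets $\{L\}\cup\mathrm{GHSu}(L)\subseteq\mathrm{Ch}[L]$ are pairwise disjoint, since a common surrogate would make two latent variables ancestors of each other. Under the hypothesis of (b), we therefore have $\sigma(v,J)\ge(h-1)|J|\ge h-1$ for every pair. This proves (b).

For separation in (a), Lem. 2 shows that it suffices to prove $\rho(J)\ge3$ for all nonempty $J\subseteq\mathbf L$. This is clear for singletons. Otherwise let $L,L'$ be the first two members of $J$ in a topological order. Eq. (3) counts $L$ and a homologous surrogate of $L$. It also counts $L'$ if $L$ is not an ancestor of $L'$, and otherwise a member of $\mathrm{GHSu}(L')$ that is not a child of $L$.

It remains to show that every pair has positive surplus.

1. Let $v$ be latent and $L\in J$. If $v$ is an ancestor of $L$, two members of $\mathrm{GHSu}(L)$ lie outside $\mathrm{Ch}[v]$. If not, $L$ and its homologous surrogate do. By disjointness, $\sigma(v,J)\ge|J|$.

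2. Let $v$ be observed. Then $J\subseteq\mathrm{Ch}[J]\setminus\mathrm{Ch}[v]$. Choose $L\in J$ with no child in $J$. It suffices to find a child of $L$ outside $\mathrm{Ch}[v]$. If $v\notin\mathrm{Ch}(L)$, the extra hypothesis provides one. If $v$ is a homologous surrogate of $L$, then $\mathrm{Ch}[v]=\{v\}$ and any other child will do. If $v$ is any other child of $L$, a homologous surrogate of $L$ lies outside $\mathrm{Ch}[v]$. $\square$

*Proof of Cor. 3.* By Thm. 1, the pair $(L,\mathbf L\setminus\{L\})$ is not critical, so $\rho(\mathbf L)>d_L$. By Eq. (3), $\rho(\mathbf L)$ is the stated count. $\square$

*Verification of Cases 2 and 3.* In both cases, the observed variables are childless. Once $\rho(J)\ge3$ is known for all nonempty $J\subseteq\mathbf L$, every observed $v$ has $\rho(J\cup\{v\})\ge\rho(J)-1>1=d_v$. So it suffices to prove $\rho(I)>\max_Ld_L$ for all $I\subseteq\mathbf L$ with $|I|\ge2$.

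In Case 2, $d_L\le6$. Regard $I$ as a set of integers. If it is an interval, it separates two pairs at distance one and four pairs at distance two. If not, it separates at least four pairs at distance one and at least two at distance two. Counting also the first member of $I$ gives $\rho(I)\ge7$. The full-recovery assumption fails because only one member of $\mathrm{GHSu}(L_2)$ is not a child of $L_1$.

In Case 3, $d_L=3$. Regard $I$ as a set of edges. Then $\rho(I)$ equals $|I|$ plus the number of vertices of degree one in $I$. If $|I|\le3$, the edges form a forest, which has at least two leaves. Hence $\rho(I)\ge4$ whenever $|I|\ge2$. $\square$
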